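# The Mallows and Diffusion Kernels for Permutations Interleave, Uniformly in the Number of Items

Claude

*Autonomous unpublished manuscript*

## Overview

The diffusion kernel [9] on the adjacent-transposition graph of $\mathbb S_n$ has a clear meaning as a regularizer, but it is the exponential of an $n!\times n!$ matrix. Jiao and Vert [7] proposed the Mallows kernel as a substitute costing $O(n\log n)$ per entry, and noted that both kernels come from the same graph. This paper asks whether they also regularize alike.

We prove that every Mallows kernel with parameter $\lambda>0$, scaled to have unit row sums, lies in the positive semidefinite order between two diffusion kernels whose times do not depend on $n$. Conversely, every such diffusion kernel lies between two scaled Mallows kernels. The two diffusion times agree to first order as $\lambda\to\infty$, and necessarily separate as $\lambda\to0$. The comparison passes to partial and uncertain rankings and to every Fourier eigenvalue.

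## Mallows and Diffusion Kernels for Total Rankings

Let $n\ge2$ and $s_i=(i\ \ i{+}1)$. We identify $g\in\mathbb S_n$ with the orthogonal operator $(gf)(\sigma)=f(g^{-1}\sigma)$ on $\mathbb R^{\mathbb S_n}$. The notation $A\preceq B$ means that $B-A$ is positive semidefinite. The letters $c,C$ denote positive absolute constants that may change between occurrences.

- For $\lambda>0$ and $q=e^{-\lambda}$, the *Mallows kernel* has entries $q^{n_d(\sigma,\sigma')}$, where $n_d$ is the Kendall tau distance. The kernel and its scaled version are
$$K=\sum_g q^{\operatorname{inv}(g)}g,\qquad M=M^\lambda=K/Z_n,\qquad Z_n=\prod_{j=1}^n\frac{1-q^j}{1-q}.$$
They are strictly positive definite [5, 12].

- For $\beta>0$, the *diffusion kernel* is
$$K_{\rm dif}^\beta=e^{\beta\Delta}=e^{-2\beta H},\qquad H=\sum_{i=1}^{n-1}h_i,\qquad h_i=\frac{1-s_i}2 .$$

- The *mixed difference operator* with weight $a\ge0$ is
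$$D(a)=\sum_S a^{|S|}h_S,\qquad h_S=\prod_{i\in S}h_i,$$
where $S$ ranges over the subsets of $\{1,\dots,n-1\}$ with no two consecutive elements. Its quadratic form $\sum_Sa^{|S|}\|h_Sf\|^2$ penalizes the interactions of every order between disjoint swaps of neighboring ranks.

**Theorem 1** (Main Theorem)**.** *There are functions $\beta_-,\beta_+:(0,\infty)\to(0,\infty)$ such that, for every $\lambda>0$ and every $n\ge2$,*
$$K_{\rm dif}^{\beta_+(\lambda)}\preceq M^\lambda\preceq K_{\rm dif}^{\beta_-(\lambda)}.\tag{1}$$
*They can be chosen so that*

1. *$\beta_\pm(\lambda)=e^{-\lambda}+O(e^{-2\lambda})$ as $\lambda\to\infty$;*
2. *$\beta_-(\lambda)\ge c\operatorname{artanh}(e^{-\lambda})$ for all $\lambda>0$;*
3. *$\beta_+(\lambda)\le\exp\big(C\lambda^{-1}\log^2(1/\lambda)\big)$ for $\lambda\le1/2$.*

*Conversely, for every $\beta>0$ there are $\lambda_1,\lambda_2>0$ with $M^{\lambda_1}\preceq K^\beta_{\rm dif}\preceq M^{\lambda_2}$ for every $n\ge 2$.*

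*Proof.* Theorems 2 and 3 below give
$$e^{a_-H/(1+2a_-)}\preceq D(a_-)\preceq M^{-1}\preceq D(a_+)\preceq e^{T(a_+)H}.$$
Taking inverses proves (1). The estimates on $a_\pm$ and $T$ give items 1 and 3, and item 2 for $\lambda>1/16$. Theorem 4 gives item 2 for $\lambda\le1/16$. For the converse, choose $\beta_-(\lambda_1)\ge\beta\ge\beta_+(\lambda_2)$, which items 1 and 2 allow. □

Theorem 5 will show that item 1 is sharp to first order and item 2 up to the constant.

The closest earlier results concern invertibility. Zagier [12] computed $\det K$, Meljanac and Svrtan [11] gave formulas for $K^{-1}$, and Bożejko [4] obtained a lower bound on $K$ that is exponential in $n$. Mania et al. [10] proved that the kernel is universal and characteristic, and studied its Fourier transform. To our knowledge, no comparison (1) with times independent of $n$ was known.

Two standard approaches do not give (1). Comparing Dirichlet forms [6] does not resolve exponentially small eigenvalues, and the exponential is not operator monotone. Entrywise comparison fails: for fixed $\lambda,\beta$, the entry at two opposite rankings is $e^{-O(n^2)}$ for $M^\lambda$ and $e^{-\Omega(n^2\log n)}$ for $K^\beta_{\rm dif}$.

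## Mixed Differences over $\mathbb S_n$

- A *pair* $p=\{u<v\}\subset[n]$ has length $\ell(p)=v-u$ and projection $h_p=(1-(u\ v))/2$. The pair $\{i,i+1\}$ is called the *edge* $i$.
- A *matching* $\mu$ is a set of disjoint pairs, possibly empty. It has $|\mu|$ pairs and total length $\ell(\mu)$. The operator $h_\mu=\prod_{p\in\mu}h_p$ is an orthogonal projection, and $gh_\mu g^{-1}=h_{g\mu}$. The letter $S$ is reserved for matchings made of edges.
- For an interval $I\subset[n]$, the operators $K_I,M_I,H_I$ are defined as above from the permutations of $I$. We write $Q_I$ for the projection orthogonal to the functions fixed by these permutations.
- The letter $\mathcal I$ ranges over families, possibly empty, of disjoint intervals of size at least two.

Let $m=|I|$. A permutation $g$ of $I$ is a product of at most $\binom m2$ generators, and $\langle f,Q_If\rangle$ is the average of $\frac12\|f-gf\|^2$. The triangle inequality therefore gives
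$$Q_I\preceq m^4H_I.\tag{2}$$

Write $\operatorname{Re}X=(X+X^\top)/2$. We use three rules.

- **(R1)** On strictly positive definite operators, inversion reverses $\preceq$ and the square root preserves it.
- **(R2)** Let the symmetric operators $A_j,B_j$ be combinations of permutations of disjoint intervals $I_j$. If $\pm A_j\preceq B_j$, then $\pm\prod A_j\preceq\prod B_j$. This follows by induction from
$$2(B_1B_2-A_1A_2)=(B_1-A_1)(B_2+A_2)+(B_1+A_1)(B_2-A_2).$$
- **(R3)** Let a symmetric operator $X$ and a scalar $\tau$ depend smoothly on a parameter. If $X'\preceq\tau'\operatorname{Re}(HX)$, then the inequality $X\preceq e^{\tau H}$ persists as the parameter increases. The same holds with both inequalities reversed. Indeed,
$$\big(e^{-\tau H/2}Xe^{-\tau H/2}\big)'=e^{-\tau H/2}\big(X'-\tau'\operatorname{Re}(HX)\big)e^{-\tau H/2}.$$

## Mallows Kernel vs. Mixed Differences

**Theorem 2.** *For every $q\in(0,1)$ there are $0<a_-\le a_+<\infty$, independent of $n$, with*
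$$D(a_-)\preceq M^{-1}\preceq D(a_+).$$
*One can take $a_-\ge q/(4(1-q))$ for all $q$, $a_\pm=2q+O(q^2)$ as $q\to0$, and $a_+\le\exp(C\lambda^{-1}\log^2(1/\lambda))$ for $\lambda\le1/2$.*

The coset factorization and the inclusion–exclusion identity in Steps 1 and 2 follow Bożejko and Speicher [5]; see also [11].

*Proof.* **Step 1: cutting into blocks.** A set $J$ of edges, not necessarily disjoint, joins $[n]$ into intervals that we call blocks. Let $K_J$ and $M_J$ be the products of $K_I$ and $M_I$ over these blocks. The decomposition into minimal coset representatives gives
$$K=K_JU_J,\qquad U_J=\sum_{g:\ \operatorname{inv}(s_ig)>\operatorname{inv}(g)\ \forall i\in J}q^{\operatorname{inv}(g)}g .$$
Hence $M=M_J\bar U$, where $\bar U$ is a convex combination of permutations. So $M^2=M_J\bar U\bar U^\top M_J\preceq M_J^2$, and (R1) gives
$$M\preceq M_J,\qquad M^{-1}\succeq M_J^{-1}.\tag{3}$$

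Put $Y_I=M_I^{-1}-1\succeq0$ and average (3) over a uniformly random $J$. All members of $\mathcal I$ are blocks with probability at least $\prod_{I\in\mathcal I}2^{-|I|-1}$. Expanding $\prod(1+Y_I)$ thus gives
$$M^{-1}\succeq\sum_{\mathcal I}\prod_{I\in\mathcal I}2^{-|I|-1}Y_I.\tag{4}$$
For an edge, $Y_{\{i,i+1\}}=\frac{2q}{1-q}h_i$. Keeping only the families of edges yields
$$M^{-1}\succeq D\Big(\frac q{4(1-q)}\Big).\tag{5}$$

**Step 2: expanding the inverse.** Let $\omega$ be the reversal of $[n]$. In $\sum_J(-1)^{|J|}U_J$ every permutation except $\omega$ cancels, so
$$\Psi_{[n]}:=\sum_J(-1)^{n-1-|J|}K_J^{-1}=(-1)^{n-1}q^{\binom n2}\omega K^{-1}.$$
Define the symmetric operator $\Psi_I$ likewise for each interval, with $\Psi_I=1$ for singletons. Möbius inversion gives
$$K^{-1}=\sum_J\ \prod_{I\text{ block of }J}\Psi_I.\tag{6}$$

Let $\kappa_m=\|K_{[m]}^{-1}\|$, so that $\|\Psi_{[m]}\|=q^{\binom m2}\kappa_m$. Sorting (6) by the first block shows that
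$$(1-q)\kappa_m\le\sum_{j=1}^{m-1}\kappa_j\kappa_{m-j}\qquad(m\ge2).$$
Since $\kappa_1=1$, the Catalan recursion gives $\kappa_m\le(4/(1-q))^{m-1}$.

**Step 3: removing the scalar parts.** For $|I|=m$, let $\psi_m$ be the sum of the coefficients of $\Psi_I$, and put $X_I=\Psi_I-\psi_m$. Then
$$X_I=Q_IX_IQ_I,\qquad\|X_I\|\le2q^{\binom m2}\kappa_m,\qquad X_{\{i\}}=0,\qquad X_{\{i,i+1\}}=\frac{2q}{1-q^2}h_i .$$
Substitute $\Psi_I=\psi_{|I|}+X_I$ in (6). On a gap of $m$ points between the chosen factors $X_I$, the scalar terms add up to $1/Z_m$. This is seen by summing coefficients in (6) for $\mathbb S_m$. Therefore
$$M^{-1}=\sum_{\mathcal I}\gamma_{\mathcal I}\prod_{I\in\mathcal I}X_I,\qquad\gamma_{\mathcal I}=\frac{Z_n}{Z_{m_0}\cdots Z_{m_k}},\tag{7}$$
where $k=|\mathcal I|$, the $m_j\ge0$ are the gap sizes, and $Z_0=1$. With $\Pi=\prod_{j\ge1}(1-q^j)$, the product formula for $Z_m$ gives
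$$1\le\gamma_{\mathcal I}\le\prod_{I\in\mathcal I}\frac1{\Pi(1-q)^{|I|}} .$$

Set
$$b_2=\frac{2q}{\Pi(1-q^2)(1-q)^2},\qquad b_m=\frac{2m^4q^{\binom m2}\kappa_m}{\Pi(1-q)^m}\quad(m\ge3),\qquad b_*=\sum_{m\ge3}(m-1)b_m .$$
The factor $q^{\binom m2}$ makes $b_*$ finite for every $q<1$. By (2) and (R2),
$$\pm\gamma_{\mathcal I}\prod_{I\in\mathcal I}X_I\preceq\prod_{I\in\mathcal I}b_{|I|}H_I .\tag{8}$$
Expanding the right side selects one edge from each interval. An edge lies in at most $m-1$ intervals of size $m$. Hence $M^{-1}\preceq D(a_+)$ with $a_+=b_2+b_*$.

As $q\to0$, we have $b_2=2q+O(q^2)$ and $b_*=O(q^3)$. For $\lambda\le1/2$, we have $\log(1/\Pi)\le C/\lambda$ and
$$mb_m\le\Pi^{-1}\exp\big(Cm\log(1/\lambda)-\lambda m^2/4\big).$$
Summing over $m$ gives the stated bound on $a_+$.

**Step 4: the lower bound for small $q$.** Let $R=2\lceil1/q\rceil$ and suppose first that $n\le2R$. In (7), keep the families of edges and bound the others from below by (8):
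$$M^{-1}\succeq\sum_S\Big[(2q)^{|S|}-(b_2+b_*)^{|S|}+b_2^{|S|}\Big]h_S .$$
For $1\le k\le R$,
$$(b_2+b_*)^k-b_2^k\le kb_*(b_2+b_*)^{k-1}\le Cq(2q)^k .$$
So $M^{-1}\succeq D(2q(1-Cq))$ when $q$ is small and $n\le2R$.

For general $n$, split the positive integers into windows of $R$ consecutive edge indices. Cut one uniformly random edge in each window, independently. The resulting blocks of $[n]$ have size at most $2R$. A matching $S$ occupies at most half of each window, so it avoids all cuts with probability at least $e^{-2|S|/R}\ge e^{-q|S|}$. Apply the preceding bound in each block and average (3). This gives $M^{-1}\succeq D(2q(1-Cq)e^{-q})$. □

## Diffusion Kernel vs. Mixed Differences

**Theorem 3.** *For every $a>0$ and $n\ge2$,*
$$e^{aH/(1+2a)}\preceq D(a)\preceq e^{T(a)H},\qquad T(a)=\begin{cases}a/(1-a)&\text{if }a\le1/2,\\ Ca^8&\text{if }a>1/2.\end{cases}$$

We use differential inequalities in the spirit of Bakry and Émery [2].

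*Proof of the lower bound, and of the upper bound for $a\le1/2$.* In $HD=\sum_{j,S}a^{|S|}h_jh_S$, the terms with $j\in S$ sum to $aD'$. The terms where the edge $j$ is disjoint from $S$ sum to $D'$.

In each remaining term, $h_jh_S=h_{\tilde S}h_S$, where $\tilde S$ consists of $j$ and the edges of $S$ disjoint from $j$. Also
$$\pm\operatorname{Re}(h_{\tilde S}h_S)\preceq\tfrac12(h_S+h_{\tilde S}).$$
Each $S$ has at most $2|S|$ such edges $j$. Each $(\tilde S,j)$ arises from at most three sets $S$, of total weight at most $(2+a)a^{|\tilde S|}$. The remaining terms thus contribute between $\pm(2+a/2)aD'$, and
$$(1-a-a^2/2)D'\preceq\operatorname{Re}(HD)\preceq(1+3a+a^2/2)D' .$$
The right coefficient is at most $(1+2a)^2$. The left one is at least $(1-a)^2$ for $a\le1/2$. Since $D(0)=1$ and $D'\succeq0$, rule (R3) gives both claims. □

The left coefficient is negative for large $a$, so that case needs a different argument. We show that diffusion turns large weights on edges into small weights on long pairs, and that such small weights can be absorbed. For $r\ge1$ and $\theta\ge0$, put
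$$\varphi(d)=(1+d/r)^{-8},\qquad w(\mu)=\prod_{p\in\mu}\theta\,\varphi(\ell(p)),\qquad W(\theta)=\sum_\mu w(\mu)h_\mu .$$

**Lemma 1.** *There is an absolute $\delta>0$ such that $W(\delta/r)\preceq e^{r^2H}$ for all $r\ge1$ and all $n$.*

*Proof.* Fix $f$ and $\theta>0$. Expanding $h_i=(1-s_i)/2$ shows that $\operatorname{Re}(h_iW)=h_iWh_i+\frac14(W-s_iWs_i)$. Consequently
$$\langle f,HWf\rangle=\sum_i\mathcal E_i-\frac14\sum_\mu\|h_\mu f\|^2\sum_i\big(w(s_i\mu)-w(\mu)\big),\tag{9}$$
where $\mathcal E_i=\sum_\nu w(\nu)\|h_\nu h_if\|^2$. Let $\chi(p)=1+r$ if $p$ contains $1$ or $n$, and $\chi(p)=1$ otherwise. We compare both terms of (9) with
$$N=\sum_\mu w(\mu)\|h_\mu f\|^2\sum_{p\in\mu}\chi(p)\ \ge\ \theta\langle f,W'f\rangle .$$

**The second term.** For a positive function $\xi$ on pairs, write $F_\xi(\mu)=\prod_{p\in\mu}\sqrt{\xi(p)}$. A generator moves at most two pairs of $\mu$. The inequality $\sqrt{xy}\le(x+y)/2$ therefore gives
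$$\frac{F_\xi(s_i\mu)}{F_\xi(\mu)}-1\le\frac12\sum_{p\in\mu}\Big(\frac{\xi(s_ip)}{\xi(p)}-1\Big).\tag{10}$$
Apply this with $\xi(p)=\theta^2\varphi(\ell(p))^2$ and sum over $i$. The first and second differences of $\varphi^2$ at $d\ge1$ are bounded in absolute value by $C\varphi(d)^2/r$ and $C\varphi(d)^2/r^2$. There are three kinds of pairs.

- An edge can only become longer, so it contributes at most zero.
- A longer pair avoiding $1$ and $n$ contributes a relative second difference, at most $C/r^2$.
- Any other pair contributes at most $C/r$.

The quantity subtracted in (9) is therefore at most $C_0N/r^2$, for an absolute $C_0\ge1$.

**The first term.** We use a path argument as in [6], keeping track of the other pairs. Let $p=\{u<v\}$ have length $d$, and write
$$(u\ v)=s_us_{u+1}\cdots s_{v-1}\cdots s_{u+1}s_u=s_{i_1}\cdots s_{i_{2d-1}} .$$
With $g_j=s_{i_1}\cdots s_{i_{j-1}}$, telescoping gives $h_p=\sum_jg_jh_{i_j}$. For a matching $\nu$ disjoint from $p$, it follows that
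$$\|h_\nu h_pf\|^2\le2d\sum_j\|h_{g_j^{-1}\nu}h_{i_j}f\|^2.\tag{11}$$

On $[n]\setminus p$, the map $g_j^{-1}$ lowers the points of some interval $(u,z]$ by one, where $u\le z<v$, and fixes the rest. A pair of $\nu$ becomes longer only if its left end is in $(u,z]$ and its right end exceeds $z$. It then gains one unit of length.

Let $d_1\le\dots\le d_k$ be the lengths of these pairs, so $k<d$. They are disjoint and all straddle the edge $z$. Hence $d_1+\dots+d_l\ge l^2$ for every $l\le k$. Summation by parts gives
$$\sum_{l=1}^k\Big(\frac1{r+2l-1}-\frac1{r+d_l}\Big)=\sum_{l=1}^k\frac{d_l-2l+1}{(r+d_l)(r+2l-1)}\ge0,$$
because the denominators increase and the numerators have nonnegative partial sums. By convexity,
$$\sum_{l=1}^k\frac1{r+d_l}\le\int_0^k\frac{dx}{r+2x}=\frac12\log(1+2k/r).$$
Therefore
$$\frac{w(\nu)}{w(g_j^{-1}\nu)}\le\prod_{l=1}^k\Big(1+\frac1{r+d_l}\Big)^8\le16(1+d/r)^4.\tag{12}$$

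Write $\mu=\nu\cup\{p\}$ in the definition of $N$ and apply (11) and (12). The map $\nu\mapsto g_j^{-1}\nu$ is injective, and each index occurs at most twice among the $i_j$. Thus
$$N\le64\,\theta\sum_{p=\{u<v\}}\frac{\chi(p)\ell(p)}{(1+\ell(p)/r)^4}\sum_{u\le i<v}\mathcal E_i .$$
The pairs of length $d$ straddling a given edge have total $\chi$-weight at most $d+2r$. Moreover $\sum_{d\ge1}d(d+2r)(1+d/r)^{-4}\le r^3$. So $N\le64\,\theta r^3\sum_i\mathcal E_i$.

**Combining the terms.** Take $\delta=1/(128C_0)$. For $\theta\le\delta/r$, (9) gives
$$\langle f,HWf\rangle\ge\frac N{128\,\theta r^3}\ge\frac{\langle f,W'f\rangle}{128\,r^3}.$$
Since $W(0)=1$, rule (R3) yields $W(\delta/r)\preceq e^{128\delta r^2H}\preceq e^{r^2H}$. □

**Lemma 2.** *There is an absolute $C_1$ such that, for all $a>0$, $r\ge1$ and all $n$,*
$$e^{-r^2H}D(a)e^{-r^2H}\preceq W(C_1ar^{-5/4}).$$

*Proof.* Let $e(\mu)$ be the number of edges in $\mu$. Consider the semigroup $P_t=e^{t\mathcal G}$ on functions of matchings, where
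$$\mathcal GF(\mu)=\frac12\sum_i\big(F(s_i\mu)-F(\mu)\big)-e(\mu)F(\mu).$$
It is symmetric, has nonnegative entries, and preserves $|\mu|$.

**Domination.** The vectors $y_\mu(t)=h_\mu e^{-tH}f$ satisfy
$$\dot y_\mu=\frac12\sum_{i:\ \{i,i+1\}\notin\mu}\big(s_iy_{s_i\mu}-y_\mu\big)-e(\mu)y_\mu .$$
In the corresponding system for $e^{nt}y_\mu$, all scalar coefficients are nonnegative and the $s_i$ are isometries. Expanding its solution as a power series gives
$$\|y_\mu(t)\|\le(P_tx)(\mu),\qquad x(\mu)=\|h_\mu f\|.\tag{13}$$

**Reduction to one pair.** Let $\xi$ be a positive function on pairs and $\xi_t=P_t\xi$, viewing pairs as matchings of size one. By (10), $\partial_tF_{\xi_t}\ge\mathcal GF_{\xi_t}$. So $P_{t-s}F_{\xi_s}$ increases with $s$, and
$$P_tF_\xi\le F_{P_t\xi}.\tag{14}$$
By continuity this holds for all $\xi\ge0$.

**Estimates for one pair.** A single pair moves as two independent walks on $[n]$, each jumping to each neighbor at rate $1/2$, killed when they meet. Let $\pi_t$ be the transition matrix of one walk. The Karlin–McGregor formula [8] states that, for $u<v$ and $y<z$,
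$$P_t(\{u,v\},\{y,z\})=\pi_t(u,y)\pi_t(v,z)-\pi_t(u,z)\pi_t(v,y).$$
For $t=r^2$, uniformly in $n$,
$$\sum_y|\pi_t(i,y)-\pi_t(i+1,y)|\le\frac Cr,\qquad\sum_{|y-u|\ge d}\pi_t(u,y)\le Ce^{-d/r},\qquad|\pi_t(u,i)-\pi_t(u,i+1)|\le\frac C{r^2}.$$
The first two bounds are standard on $\mathbb Z$, and they pass to $[n]$ under the 1-Lipschitz folding map. For the third, the cosine expansion of $\pi_t$ gives the bound $\frac2n\sum_{k\ge1}\frac{\pi k}ne^{-2tk^2/n^2}\le C/t$.

Subtracting the rows of the determinant and using the first bound gives
$$(P_t1)(p)\le C/r\qquad\text{for every edge }p.\tag{15}$$
Let $\eta$ be the indicator of edges among pairs. Subtracting the columns and using the third bound gives $(P_t\eta)(p)\le C/r^2$ for every pair. Also $(P_t\eta)(p)\le Ce^{-\ell(p)/(2r)}$, since one of the walks must travel at least $(\ell(p)-1)/2$. Taking the geometric mean with exponents $3/4$ and $1/4$, we get
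$$\sqrt{(P_t\eta)(p)}\le Cr^{-3/4}e^{-\ell(p)/(16r)}\le Cr^{-3/4}\varphi(\ell(p)).\tag{16}$$

**Summation.** The function $F_\eta$ is the indicator of matchings made of edges. By (13), Cauchy–Schwarz, (14)–(16) and the symmetry of $P_t$,
$$\begin{aligned}\sum_Sa^{|S|}\|y_S(t)\|^2&\le\sum_Sa^{|S|}(P_t1)(S)\,(P_tx^2)(S)\\&\le\sum_\mu(Car^{-1/2})^{|\mu|}(P_tF_\eta)(\mu)\,x(\mu)^2\\&\le\sum_\mu x(\mu)^2\prod_{p\in\mu}C_1ar^{-5/4}\varphi(\ell(p)).\end{aligned}$$
This is the claim. □

*Proof of Theorem 3 for $a>1/2$.* Take $r=\max\{1,(C_1a/\delta)^4\}$, so that $C_1ar^{-5/4}\le\delta/r$. Since $W$ increases with $\theta$, the two lemmas give $e^{-r^2H}D(a)e^{-r^2H}\preceq e^{r^2H}$. Hence $D(a)\preceq e^{3r^2H}$. □

## Diffusion Times for Wide Mallows Kernels

The lower exponent in Theorem 3 stays bounded as $a\to\infty$. To make $\beta_-$ grow as $\lambda\to0$, we again use long pairs.

**Theorem 4.** *For $0<\lambda\le1/16$ and all $n$, $\ M^{-1}\succeq e^{c\log(1/\lambda)H}$.*

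*Proof.* Put $R=\lfloor\lambda^{-1/4}\rfloor\ge2$, $\zeta=2^{-14}$ and
$$V(A)=\sum_\mu A^{|\mu|}\zeta^{\ell(\mu)}h_\mu .$$
We show that $e^{(\zeta^2/5)(\log R)H}\preceq V(R)\preceq M^{-1}$.

**Step 1: the first inequality.** If the edge $i$ is disjoint from $\mu$, then $h_ih_\mu$ is the projection of $\mu$ with that edge added. There are at most $4|\mu|$ other edges. For each of them, the identity $s_ih_\mu=h_{s_i\mu}s_ih_\mu$ gives
$$\operatorname{Re}(h_ih_\mu)\preceq\tfrac14(3h_\mu+h_{s_i\mu}),$$
and $|\ell(s_i\mu)-\ell(\mu)|\le2$. Collecting coefficients, for $A\ge1$,
$$\operatorname{Re}(HV)\preceq\big((A\zeta)^{-1}+3+\zeta^{-2}\big)AV'\preceq5\zeta^{-2}AV' .$$
Since $V(1)\succeq1$, rule (R3) proves the first inequality.

**Step 2: a short interval.** Let $|I|\le R$, and let $\mu$ be a matching in $I$ with $k\ge1$ pairs. We claim that $\|M_Ih_\mu\|\le R^{-k}$.

Put $j=\lceil k/2\rceil$ and expand $e^{-\lambda\operatorname{inv}(g)}$ to degree $j-1$. Each resulting monomial in the indicators $\mathbb 1_{g(u)>g(v)}$ involves fewer than $k$ points, so it avoids some pair $p\in\mu$. It is then invariant under right multiplication of $g$ by the transposition of $p$. Its contribution to $K_Ih_\mu$ vanishes.

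Since $\lambda\operatorname{inv}(g)\le1/(2R^2)$, the remainder is at most $(2R^2)^{-j}$ in absolute value, and $Z_{|I|}\ge|I|!\,e^{-1/2}$. Hence $\|M_Ih_\mu\|\le e^{1/2}(2R^2)^{-j}\le R^{-k}$.

**Step 3: any interval.** Let $\mu$ be a nonempty matching in an interval $I$ of size $m$. Cut every $R$-th edge of $I$. For one of the $R$ offsets, at most $\ell(\mu)/R$ pairs straddle a cut. By (3) and Step 2,
$$\|h_\mu M_Ih_\mu\|\le R^{-|\mu|+\ell(\mu)/R}\le R^{-|\mu|}2^{\ell(\mu)} .$$
The left side equals $\|M_I^{1/2}h_\mu M_I^{1/2}\|$, so $h_\mu\preceq R^{-|\mu|}2^{\ell(\mu)}M_I^{-1}$.

Multiply by $Q_I$ on both sides. This leaves $h_\mu$ unchanged and turns $M_I^{-1}$ into $Y_I+Q_I$. As $q\ge1/2$, (2) and (5) give $Q_I\preceq4m^4Y_I$. Therefore
$$R^{|\mu|}h_\mu\preceq5m^42^{\ell(\mu)}Y_I.\tag{17}$$

**Step 4: the second inequality.** Group the pairs of a matching by the connected components of the union of their spans $[u,v]$. This writes $V(R)=\sum_{\mathcal I}\prod_{I\in\mathcal I}V_I$. Here $V_I$ is the part of the sum over matchings whose spans form a single component with the same endpoints as $I$.

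Such matchings have $\ell(\mu)\ge m-1$, where $m=|I|$. Also $\sum_\mu2^{-\ell(\mu)}\le2^m$ over all matchings in $I$: record at each point the length of the pair it opens, or zero. By (17),
$$0\preceq V_I\preceq5m^42^m(4\zeta)^{m-1}Y_I\preceq2^{-m-1}Y_I .$$
Now (R2) and (4) give $V(R)\preceq M^{-1}$. □

**Theorem 5.** *Any times $\beta_\pm$ for which (1) holds for all $n$ satisfy $\beta_-\le\operatorname{artanh}(e^{-\lambda})\le\beta_+$. If $\lambda\le1/2$, then also $\beta_+\ge c\lambda^{-2}$.*

*Proof.* For $n=2$ the nontrivial eigenvalues are $\frac{1-q}{1+q}$ and $e^{-2\beta}$, which gives the first claim.

For the second, take $n=\lceil1/\lambda\rceil$ and $f(\sigma)=\phi(\sigma(1))$, where $\phi(u)=\cos(\pi(u-\frac12)/n)$. Then $\Delta f=-2(1-\cos(\pi/n))f$ and $|\phi(u)-\phi(v)|\ge2(u-v)^2/n^2$.

Bhatnagar and Peled [3, Theorem 1.1] show that a Mallows permutation $g$ satisfies $\mathbb E|g(u)-u|\ge c\min\{q/(1-q),\,n-1\}$ for every $u$. Here this is at least $cn$. Jensen's inequality gives
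$$\langle f,(1-M)f\rangle=\tfrac12\mathbb E\|f-gf\|^2\ge c\|f\|^2 .$$
So (1) forces $e^{-\pi^2\beta_+/n^2}\le1-c$. □

## Kernels for Partial Rankings and Rankings with Uncertainty

In [7], a partial ranking is represented by the uniform distribution on its compatible permutations, and a noisy vector by the law of its ranking. A kernel $k$ extends to such distributions $P,P'$ by $k(P,P')=P^\top kP'$.

**Corollary 1.** *Fix $\lambda>0$. For every $n$ and every finite sample of total, partial or uncertain rankings, the Gram matrices of the three kernels in (1) are ordered as in (1). Each of the following quantities for $M^\lambda$ lies between its values for the two diffusion kernels:*

- *the reproducing kernel Hilbert space norm $\|f\|_k$ of any function;*
- *the infimum of any empirical loss plus $\alpha\|f\|_k^2$, for fixed $\alpha>0$, which covers the SVM and ridge objectives;*
- *the maximum mean discrepancy between any two distributions;*
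- *the posterior variance of any linear functional in Gaussian process regression with fixed positive noise variance.*

*Proof.* If the rows of $B$ are the sample distributions, the Gram matrix is $BkB^\top$. The squared norm is $f^\top k^{-1}f$, and the squared discrepancy is $(P-P')^\top k(P-P')$. With noise variance $s^2$, the posterior covariance is $(k^{-1}+s^{-2}B^\top B)^{-1}$. Each is monotone in $k$. □

These statements compare penalties, objective values and uncertainties. They do not assert that the fitted predictors are close.

**Corollary 2.** *Let $\rho$ be an irreducible representation of $\mathbb S_n$. Let $\varepsilon_1\le\varepsilon_2\le\cdots$ be the eigenvalues of $\rho(-\Delta)$, and $m_1\ge m_2\ge\cdots$ those of the Fourier coefficient $\rho(M^\lambda)$. Then, for every $j$,*
$$\beta_-(\lambda)\,\varepsilon_j\le\log(1/m_j)\le\beta_+(\lambda)\,\varepsilon_j .$$

*Proof.* The regular representation contains $\rho$, so (1) restricts to it. Apply the min–max principle. □

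For example, suppose the partition of $\rho$ has first row $n-k$ with $1\le k\le n/2$. Alon [1, Theorem 1.7] shows that $\varepsilon_1$ is at least $ck$ times the spectral gap of the underlying graph, here the path on $n$ vertices. Hence $\|\rho(M^\lambda)\|\le\exp\big(-c\operatorname{artanh}(e^{-\lambda})\,k/n^2\big)$.

## Conclusion

- With unit row sums, the Mallows kernels and the adjacent-transposition diffusion kernels interleave in the positive semidefinite order, with parameters independent of $n$.
- Up to a change of weight, both penalize the mixed differences of a function along disjoint swaps of neighboring ranks.
- The best time $\beta_-$ has order $\operatorname{artanh}(e^{-\lambda})$ for all $\lambda>0$, and both best times are asymptotic to $e^{-\lambda}$ as $\lambda\to\infty$.
- The order of the best $\beta_+$ as $\lambda\to0$ remains open. We place it between $c\lambda^{-2}$ and $\exp(C\lambda^{-1}\log^2(1/\lambda))$.
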